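\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\C}{\textit{C}\,}
\newcommand{\F}{\mathbb{F}}
\begin{document}
\title{How many strings can be prescribed in an equidistant family?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muchnik, Shen and Vyugin proved that, for fixed $m$, every string of high enough complexity belongs to a family of $m+1$ strings whose pairwise conditional complexities are all $n+O(1)$. We ask how many members of such a family can be prescribed. Two can, if an error logarithmic in their length is allowed. Three cannot: for all large $n$ we construct three strings of length $O(n^2)$, with all six conditional complexities equal to $n+O(1)$, such that for every fourth string one of the six new conditional complexities differs from $n$ by at least $n/3-O(\log n)$. The constant $1/3$ is optimal for strings of polynomial length. The example is a triangle in a randomly thinned coset complex. For every fixed $r\ge3$ we also construct $r$ equidistant strings of length $O(n)$ for which a linear error is unavoidable.
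\end{abstract}

\bigskip
Using a game, Muchnik, Shen and Vyugin~\cite[Theorem 5]{msv} proved the following fact about plain Kolmogorov complexity. If $\C(x_0)>n(m^2+m+1)+O(\log m)$, then there are strings $x_1,\ldots,x_m$ such that $n\le\C(x_i|x_j)\le n+O(\log m)$ for all different $i,j\in\{0,\ldots,m\}$. In terms of information distance~\cite{bglvz}, every sufficiently complex string is a vertex of a regular simplex with side $n$. What happens if we are given an edge or a triangle of the future simplex, and not only a vertex?

In Section~\ref{sec:upper} we show that an edge can be completed with an error logarithmic in the length of the given strings, and that for a triangle an additional error $n/3$ is enough. Section~\ref{sec:three} contains the main result: for some triangles the error $n/3-O(\log n)$ is necessary, even if only one string has to be added. So the statement of~\cite{msv} fails for three prescribed strings by a linear margin, and we know this margin exactly. In Section~\ref{sec:many} we give a different example, with a smaller linear margin, that works for every fixed number $r\ge 3$ of prescribed strings.

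\section{Completing a family}\label{sec:upper}

The result quoted above generalizes a theorem of Vyugin~\cite{vyugin02}, who treated $m=1$. For that case Romashchenko and Shen~\cite{rs} weakened the condition on $\C(x_0)$. Vyugin~\cite{vyugin03} also showed that one cannot in general have $\C(x_i|x_j,x_k)\approx n$ as well, if the precision is $O(\log n)$. In these results a single string is prescribed. In the work on embedding metric spaces into the space of strings~\cite{hutter,hou} all the strings are chosen freely. We do not know of an earlier treatment of several prescribed equidistant strings. For normed spaces the question is classical. Petty~\cite{petty} proved that in dimension at least $3$ every equilateral triple extends to a quadruple, while some quadruples do not extend further (see also~\cite{sv}). For strings the obstacle comes one step earlier.

All logarithms are binary. We use without comment the counting bound (fewer than $2^l$ strings have complexity less than $l$ under a given condition) and the chain rule
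$$\C(a,b|z)=\C(a|z)+\C(b|a,z)+O(\log(\C(a,b|z)+2));$$
see~\cite{suv}. We start with the upper bound.

\begin{theorem}\label{th:upper}
Fix $r\ge2$ and $m\ge1$. Let $x_1,\ldots,x_r$ be strings of length at most $N$, where $N\ge2$, such that $|\C(x_i|x_j)-n|\le\delta$ for all $i\ne j$. Then there are strings $x_{r+1},\ldots,x_{r+m}$ such that
$$
|\C(x_i|x_j)-n|\le\frac{r-2}{2r-3}\,n+O(\delta+\log N)
$$
for all different $i,j\le r+m$. The hidden constant depends on $r$ and $m$.
\end{theorem}

The coefficient of $n$ is $0$ for $r=2$ and $1/3$ for $r=3$.

\begin{proof}
We use Muchnik's theorem on conditional descriptions~\cite{muchnik}, in the form stated in \cite[Proposition 3(b)]{rs}. For strings $w,y_1,\ldots,y_l$, where $l$ and all lengths are at most $M$, there is a string $p$ with $\C(p|w)=O(\log M)$ such that $\C(w|y_j,p_j)=O(\log M)$ for all $j$. Here $p_j$ is the prefix of $p$ of length $\C(w|y_j)$.

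Given $L\le M$, cut $p$ (or pad it with zeros) to length $L$. Call the resulting string $h$ an \emph{$L$-bit hash} of $w$ for the conditions $y_j$. With precision $O(\log M)$ we have
\begin{equation}\label{eq:hash}
\C(h|w)=0,\qquad \C(h|y_j)=\min(L,\C(w|y_j)).
\end{equation}
The upper bounds are immediate. The lower bound holds because $w$ can be recovered from $y_j$, $h$ and the $\max(0,\C(w|y_j)-L)$ missing bits of $p_j$.

In the rest of the proof, relations between complexities have precision $O(\delta+\log N)$. Let $\ell=\lfloor n/(2r-3)\rfloor$ and $e=(r-2)\ell$. For $j=2,\ldots,r$ let $h_j$ be an $\ell$-bit hash of $x_j$ for the condition $(x_1,h_2,\ldots,h_{j-1})$. Under this condition $x_j$ has complexity at least $n-(j-2)\ell\ge\ell$, so $h_j$ has complexity $\ell$. Hence the tuple $w=(x_1,h_2,\ldots,h_r)$ satisfies
$$
\C(w|x_1)=(r-1)\ell=n-e,\qquad n\le\C(w|x_j)\le n+e\quad(2\le j\le r).
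$$
For the last inequality, note that $h_j$ is simple given $x_j$, so only $x_1$ and $r-2$ hashes have to be described.

Let $L=\C(x_1)$. Then $L\ge n$ and $\C(w)=L+n-e$, and by the chain rule all of $x_1,\ldots,x_r$ have complexity $L$. For $i=r+1,\ldots,r+m$ let $x_i$ be an $L$-bit hash of $w$ for the empty condition and the conditions $x_1,\ldots,x_{i-1}$. By~\eqref{eq:hash} we have $\C(x_i)=L$, and so $\C(w|x_i)=\C(w)-L=n-e$. Now $\C(w|x_j)$ lies between $n-e$ and $n+e$ for every $j$, old or new. By~\eqref{eq:hash} the same is true for $\C(x_i|x_j)$ when $i>r$ and $j<i$. Finally, $\C(x_j|x_i)=\C(x_i|x_j)$, since both strings have complexity $L$.
\end{proof}

\section{Three prescribed strings}\label{sec:three}

For given $n$ and $x_1,\ldots,x_r$, define the \emph{error} of a string $z$ as the largest deviation from $n$ among the $2r$ numbers $\C(z|x_i)$ and $\C(x_i|z)$.

\begin{theorem}\label{th:three}
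For every sufficiently large $n$ and every integer $R$ with $1\le R\le n$ there exist strings $x_1,x_2,x_3$ of length $O(Rn)$ such that
$$n\le\C(x_i|x_j)\le n+O(1)\quad\text{for all } i\ne j,$$
and every string $z$ has error at least
$$\frac n3-O\Bigl(\frac nR+\log n\Bigr).$$
All hidden constants are absolute.
\end{theorem}

For $R=n$ this matches Theorem~\ref{th:upper} up to $O(\log n)$. For a large constant $R$ the strings have linear length, and the coefficient of $n$ is as close to $1/3$ as we wish.

The general scheme comes from the examples of non-extractable mutual information \cite{cmrsv,rom}. There one takes a typical edge of a graph that has no small dense subgraphs, such as the incidence graph of a finite plane. By Theorem~\ref{th:upper} no pair of strings can serve our purpose, so we need a two-dimensional object. We describe it and state two combinatorial lemmas, then derive the theorem, and then prove the lemmas.

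\subsection{Triangles}

Let $k=\lceil n/3\rceil+2$, $q=4^k$ and $s=2R+1$. Let $\F$ be the field with $q$ elements, and let
$$G=\mathrm{SL}_3(\F[t]/(t^s)).$$
Note that $\log|G|=O(Rn)=O(n^2)$. Indices $1,2,3$ are taken modulo $3$, and $E_{i,j}$ denotes a matrix unit. For $\lambda,\mu,\nu\in\F$ put
$$
e_i(\lambda,\mu,\nu)=I+\lambda tE_{i,i+1}+\mu tE_{i+1,i+2}+\nu t^2E_{i,i+2}.
$$
We have $e_i(\lambda,\mu,\nu)\,e_i(\lambda',\mu',\nu')=e_i(\lambda+\lambda',\mu+\mu',\nu+\nu'+\lambda\mu')$, so for fixed $i$ these matrices form a subgroup $K_i$ of order $q^3$. Comparing the positions of nonzero entries, we see that $K_i\cap K_{i+1}$ consists of the matrices $e_i(0,\mu,0)=e_{i+1}(\mu,0,0)$, and that $K_1\cap K_2\cap K_3$ is trivial.

A \emph{vertex of type $i$} is a coset $gK_i$. A \emph{triangle} is a triple $(gK_1,gK_2,gK_3)$; it determines $g$, and we identify the two. Two vertices of a triangle form an \emph{edge} and are called \emph{neighbors}. This is a variant of the coset complexes of Kaufman and Oppenheim~\cite{ko} (see also~\cite{op}), but we use no results about them.

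The triangles that contain a vertex $gK_i$ are $g\,e_i(\lambda,\mu,\nu)$. By the multiplication rule, the vertex of type $i+2$ in such a triangle corresponds bijectively to the pair $(\mu,\nu)$. The vertex of type $i+1$ corresponds to the pair $(\lambda,\nu-\lambda\mu)$. Read the first pair as a \emph{point} of $\F^2$ and the second as the \emph{line} $Y=\lambda X+(\nu-\lambda\mu)$. Then the triangles containing our vertex correspond to the incident pairs of a point and a non-vertical line. This bipartite graph is the \emph{link} of the vertex. It has $q^2$ elements on each side, all degrees equal $q$, and two elements of one side have at most one common neighbor. We need no other properties of the link, so the roles of points and lines can be exchanged.

Say that type $a$ \emph{determines} type $b$ on a set of triangles if any two triangles in this set that share the vertex of type $a$ also share the vertex of type $b$. The first lemma says that every small set of triangles has a large part of a very simple shape.

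\begin{lemma}\label{lem:shape}
For every nonempty set $S$ of triangles there are a subset $S'\subset S$ of size at least $|S|^{1-1/R}/6$ and a type $a$ such that one of the following holds on $S'$:

\textup{(i)} type $a$ determines both other types;

\textup{(ii)} each of the two other types determines type $a$.
\end{lemma}

In case (ii) the set $S'$ splits into pieces that lie in the links of different vertices. These pieces may still be dense: a subplane over the subfield of size $\sqrt q$ has $q$ points, $q$ lines and $q^{3/2}$ incidences. We get rid of such pieces by discarding most vertices.

\begin{lemma}\label{lem:select}
For large $n$ one can \emph{select} some vertices so that the following holds, with $d=O(n^4)$ computable from $n$ and $R$.

\textup{(a)} Every vertex has between $q^{3/2}/2$ and $2q^{3/2}$ selected neighbors of each of the two other types. Every edge is completed to a triangle by between $q^{1/2}/2$ and $2q^{1/2}$ selected vertices.

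\textup{(b)} In every link, a set $P$ of at most $q$ selected points and a set $L$ of at most $q$ selected lines have at most $d(|P|+|L|)$ incidences.
\end{lemma}

\subsection{The strings}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Fix the first selection satisfying Lemma~\ref{lem:select}; it can be found from $n$ and $R$ by exhaustive search. Encode a vertex by $n$, $R$, its type and the first matrix in the coset. This takes $O(Rn)$ bits.

Consider the triangles $x=(x_1,x_2,x_3)$ whose three vertices are selected; by (a) they exist. Given $x_i$, we can list its selected neighbors, so for $j\ne i$
$$\C(x_j|x_i)\le\log(2q^{3/2})+O(1)=n+O(1).$$
Every selected vertex lies in at least $q^2/4$ of these triangles. Among the triangles with a given $x_i$, fewer than $2^n\cdot2\sqrt q$ have $\C(x_j|x_i)<n$. Their fraction is less than $8\cdot2^n/8^k\le1/8$. The fraction of triangles with $\C(x|x_i)<2\log q-6$ is less than $1/16$. Since $6/8+3/16<1$, we can fix $x$ such that, for all $i\neq j$,
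\begin{equation}\label{eq:typical}
\C(x_j|x_i)\ge n,\qquad \C(x|x_i)\ge 4k-6\ge 4n/3.
\end{equation}

Let $z$ be a string with error $\varepsilon$. We may assume that $\varepsilon\le n$, so all complexities below are $O(n)$. We write $\lesssim$ for inequalities with precision $O(n/R+\log n)$. Our goal is $n/3\lesssim\varepsilon$.

Let $S$ be the set of all triangles $x'$ such that
$$
\C(x'_a|z)\le\C(x_a|z),\qquad \C(x'|x'_a,x'_b,z)\le\C(x|x_a,x_b,z)
$$
for all types $a\ne b$. This set contains $x$ and can be enumerated given $z$ and $O(\log n)$ bits. Hence $\C(x|z)\lesssim\log|S|$. Also $\log|S|=O(n)$, so the subset $S'$ provided by Lemma~\ref{lem:shape} satisfies $\C(x|z)\lesssim\log|S'|$.

Suppose that type $a$ determines type $b$ on $S'$. Then a triangle in $S'$ is specified by choosing $x'_a$, which fixes $x'_b$, and then choosing the third vertex. Therefore
$$\C(x|z)\lesssim\log|S'|\le\C(x_a|z)+\C(x|x_a,x_b,z)+2.$$
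By the chain rule this means that $\C(x_b|x_a,z)\lesssim0$.

In case (i) of the lemma we conclude that $\C(x|x_a,z)\lesssim0$. Together with~\eqref{eq:typical} this gives
\begin{equation}\label{eq:finish}
4n/3\le\C(x|x_a)\lesssim\C(z|x_a)\le n+\varepsilon,
\end{equation}
as required.

In case (ii) we have $\C(x_a|x_b,z)\lesssim0$ for both $b\ne a$. The chain rule then gives
$$
\C(x_b|x_a,z)\lesssim\C(x_b|z)-\C(x_a|z)\le2\varepsilon.
$$
Choose $b\ne a$ for which $\ell=\C(x_b|x_a,z)$ is larger, and let $c$ be the remaining type. If $\ell\ge2k$, then $n/3\le k\lesssim\varepsilon$ and we are done.

So let $\ell<2k$. In the link of $x_a$, consider the selected points and lines that have complexity at most $\ell$ given $(x_a,z)$. There are fewer than $2^{\ell+1}\le q$ of each kind, so by (b) they form at most $d\,2^{\ell+2}$ incident pairs. These pairs can be enumerated given $x_a,z,\ell$, and one of them consists of $x_b$ and $x_c$. Hence
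$$\C(x_b,x_c|x_a,z)\lesssim\ell=\C(x_b|x_a,z),$$
that is, $\C(x_c|x_a,x_b,z)\lesssim0$. Since $\C(x_a|x_b,z)\lesssim0$, we get $\C(x|x_b,z)\lesssim0$. Now~\eqref{eq:finish} applies with $b$ in place of $a$.
\end{proof}

\begin{remark}
The theorem of~\textup{\cite{msv}} assumes that the prescribed string is complex enough. No assumption of this kind helps for three strings. Take disjoint copies of our complex indexed by all strings $w$, with the same selection in each, and include $w$ in the code of each vertex. Both lemmas hold for the union \textup(Lemma~\ref{lem:shape} for finite $S$, with the same proof\textup), and $x$ can be chosen in any copy. The argument above involves only conditional complexities of size $O(n)$, so it is unchanged. Thus the three strings can have arbitrarily high complexity, if we drop the bound on their length.
\end{remark}

\subsection{Small sets of triangles}

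\begin{proof}[Proof of Lemma~\ref{lem:shape}]
The idea is to replace matrices modulo $t^s$ by genuine polynomial matrices and to compare degrees. This is possible only locally, so we first cut $S$ into clusters by the ball-growing method of~\cite{awerbuch}.

Call two triangles adjacent if they share a vertex. Take $g_0\in S$, and let $B_l$ be the ball of radius $l$ around $g_0$ in the adjacency graph restricted to $S$. Since $|B_0|=1$ and $|B_R|\le|S|$, there is $l<R$ with $|B_{l+1}|\le|S|^{1/R}|B_l|$. Declare $B_l$ a \emph{cluster} with center $g_0$, delete $B_{l+1}$, and repeat with the remaining triangles until none is left. Together the clusters contain at least $|S|^{1-1/R}$ triangles, and different clusters have no common vertices.

The formula for $e_i$ also defines the groups $K_i$ as subgroups of $\mathrm{SL}_3(\F[t])$. If $g$ lies in the cluster with center $g_0$, then $g_0^{-1}g$ is a product of at most $R-1$ elements of $K_1\cup K_2\cup K_3$. Fix such a product and let $\hat g$ be its value in $\mathrm{SL}_3(\F[t])$. The entries of $\hat g$ and $\hat g^{-1}$ have degree at most $2R-2$. If $g$ and $g'=ge$ lie in one cluster and $e\in K_i$, then
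\begin{equation}\label{eq:lift}
\hat g'=\hat g e,
\end{equation}
because the two sides agree modulo $t^s$ and have degree at most $2R<s$.

To each $g$ in a cluster we attach a row $u$ and a column $v$:
$$
u=(1,\ t^s,\ t^{2s})\,\hat g,\qquad v=\hat g^{-1}\,(-t^s-t^{3s},\ 1,\ t^s)^{\mathsf T}.
$$
Then $u_1v_1+u_2v_2+u_3v_3=0$. All six coordinates are nonzero. Indeed, each is a nontrivial combination, with coefficients of degree less than $s$, of three polynomials whose degrees are different multiples of $s$.

There exist $i\ne j$ such that $u_i$ has maximal degree in $u$ and $v_j$ has maximal degree in $v$. Otherwise both maxima would be attained at the same unique index $i$, and the term $u_iv_i$ could not cancel. Call one such pair $(i,j)$ the \emph{label} of $g$. There are six labels. Let $S'$ consist of the triangles in the clusters that have the most frequent label $(i,j)$. Then $S'$ has the required size.

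Suppose that $g,g'\in S'$ share the vertex of type $i$. Then they lie in one cluster and $g'=g\,e_i(\lambda,\mu,\nu)$. By~\eqref{eq:lift},
$$
u'_i=u_i,\qquad u'_{i+1}=u_{i+1}+\lambda tu_i,\qquad u'_{i+2}=u_{i+2}+\mu tu_{i+1}+\nu t^2u_i.
$$
No coordinate of $u$ or $u'$ has degree greater than $\deg u_i$. The second equation therefore gives $\lambda=0$, and the third gives $\nu=0$. So $g^{-1}g'\in K_{i+1}$. We have shown that type $i$ determines type $i+1$.

Suppose now that $g,g'\in S'$ share the vertex of type $j+1$, so that $g'=g\,e_{j+1}(\lambda,\mu,\nu)$. By~\eqref{eq:lift} we have $v=e_{j+1}(\lambda,\mu,\nu)v'$, that is,
$$
v_j=v'_j,\qquad v_{j+2}=v'_{j+2}+\mu tv'_j,\qquad v_{j+1}=v'_{j+1}+\lambda tv'_{j+2}+\nu t^2v'_j.
$$
In the same way $\mu=\nu=0$, so $g^{-1}g'\in K_j$. Thus type $j+1$ determines type $j$.

If $j=i+2$, these two facts give (i) with $a=i$. If $j=i+1$, they give (ii) with $a=i+1$.
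\end{proof}

\begin{remark}
The label is an elementary substitute for the retraction of the affine building of $\mathrm{SL}_3$ onto an apartment. Bounds for the number of triangles on small vertex sets of complexes of this kind also appear, for a different purpose, in the construction of vertex expanders~\textup{\cite{hlmoz}}.
\end{remark}

\subsection{Random selection}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Select each vertex independently with probability $1/\sqrt q$. We use the following Chernoff bounds for a binomial variable $X$ with mean $M$:
$$
\Pr[X\le M/2]\le e^{-M/8},\qquad \Pr[X\ge2M]\le e^{-M/3},\qquad \Pr[X\ge A]\le2^{-A}\ \text{ for } A\ge6M.
$$
There are $2^{O(n^2)}$ conditions in (a), and each fails with probability $e^{-\Omega(\sqrt q)}$. So (a) holds with probability close to $1$.

For (b) there are too many pairs $(P,L)$ for a direct union bound. As in the container method~\cite{kw} (see~\cite{mv} for its use in finite geometry), we take the union bound over small samples of these sets instead. Put
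$$
h=32\log q,\qquad W=\lceil\log|G|\rceil+2\log q+6,\qquad D=4hW,\qquad d=24(\log q+1)D.
$$
For a nonempty set $F$ on one side of a link, let $\Gamma(F)$ be the set of elements on the other side that have at least $h/2$ neighbors in $F$. We require that, for all links and all $F$,
\begin{equation}\label{eq:container}
\Gamma(F)\text{ contains at most } 6|\Gamma(F)|/\sqrt q+W|F| \text{ selected elements.}
\end{equation}
For one set $F$ of size $f$ this fails with probability at most $2^{-Wf}$. There are at most $6|G|q^{2f}$ ways to choose the link and such a set. The total probability of failure is thus at most $6\sum_{f\ge1}2^{-6f}<1/10$. Fix a selection that satisfies (a) and~\eqref{eq:container}. We show that it satisfies (b).

\smallskip
\emph{Claim. Let $Y$ be a set on one side of a link, and let $Z$ be a nonempty set of selected elements on the other side. Assume that each element of $Z$ has at least $\tau$ neighbors in $Y$, where $\tau\ge D$ and $\tau|Z|\ge D|Y|$. Then at least $\sqrt q\,|Z|/12$ elements, selected or not, have at least $\tau/12$ neighbors in $Y$.}

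\smallskip
Indeed, form $F$ by taking each element of $Y$ independently with probability $h/\tau$. An element with at least $\tau$ neighbors in $Y$ is outside $\Gamma(F)$ with probability at most $e^{-h/8}\le q^{-4}$. An element with fewer than $\tau/12$ neighbors in $Y$ is inside $\Gamma(F)$ with probability at most $2^{-h/2}\le q^{-4}$. There are $q^2$ elements to consider. By Markov's inequality, with probability at least $1/2$ we also have $|F|\le2h|Y|/\tau\le 2h|Z|/D$.

So for some $F$ we have $W|F|\le|Z|/2$ and $Z\subset\Gamma(F)$, and all elements of $\Gamma(F)$ have at least $\tau/12$ neighbors in $Y$. Then~\eqref{eq:container} gives $|Z|/2\le6|\Gamma(F)|/\sqrt q$, which proves the claim.

We also need the standard variance bound for the plane (cf.~\cite{vinh}). Let $Y$ be a set of lines, and let $\deg_Y p$ be the number of lines of $Y$ through a point $p$. We have $\sum_p\deg_Yp=q|Y|$ and $\sum_p\deg_Yp\,(\deg_Yp-1)\le|Y|^2$. Therefore
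\begin{equation}\label{eq:variance}
\sum_p\bigl(\deg_Yp-|Y|/q\bigr)^2\le q|Y|.
\end{equation}

Assume that $P$ and $L$ violate (b). Delete elements with fewer than $d$ neighbors one by one. The violation persists, so we end with nonempty $P$ and $L$ in which all degrees are at least $d$. By symmetry we may assume that $|L|\ge|P|$. Let $L^*$ be the set of all lines that contain at least $d/12$ points of $P$. The claim, applied with $Y=P$, $Z=L$ and $\tau=d$, gives
$$|L^*|\ge\sqrt q\,|P|/12.$$

There are at least $d|L^*|/12$ incidences between $P$ and $L^*$. Group the points of $P$ according to the interval $[\tau,2\tau)$, for $\tau=1,2,4,\ldots,q$, that contains their degree in $L^*$. Some group $P'$ accounts for at least a fraction $1/(\log q+1)$ of these incidences. For this group
$$\tau|P'|\ge D|L^*|.$$
Since $|P'|\le|P|\le q$, for large $n$ it follows that
$$
\tau\ge D\sqrt q/12\ge D,\qquad \tau/24\ge|L^*|/q.
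$$
Apply the claim again, with $Y=L^*$ and $Z=P'$. We get at least $\sqrt q\,|P'|/12$ points that lie on at least $\tau/12$ lines of $L^*$. Each of them contributes at least $(\tau/24)^2$ to the sum~\eqref{eq:variance} for $L^*$. Hence
$$
q|L^*|\ge\frac{\sqrt q\cdot\tau|P'|\cdot\tau}{12\cdot24^2}\ge\frac{D^2}{288^2}\,q|L^*|.
$$
This is impossible, as $D>288$.
\end{proof}

\section{More prescribed strings}\label{sec:many}

Theorem~\ref{th:three} says nothing about four prescribed strings, precisely because our triangle is not a face of any regular tetrahedron. To get families of larger size that cannot be extended, we use cliques in a random graph. This construction is simpler, but gives a much weaker constant.

\begin{theorem}\label{th:many}
Fix $r\ge3$. For every sufficiently large $n$ there exist strings $x_1,\ldots,x_r$ of length $O(n)$ such that $n\le\C(x_i|x_j)\le n+O(1)$ for all $i\ne j$, and every string $z$ has error greater than $n/(2r\,3^r)$. The hidden constants depend on $r$.
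\end{theorem}

We work with a graph that has $r$ parts $V_1,\ldots,V_r$. A \emph{clique} is a tuple of pairwise adjacent vertices, one from each part. If $\{1,\ldots,r\}$ is split into blocks, an edge between $V_i$ and $V_j$ is a \emph{cross edge} when $i$ and $j$ are in different blocks.

\begin{lemma}\label{lem:graph}
There is an integer $c$, depending only on $r$, such that for every sufficiently large $k$ and $Q=2^k$ some graph with $r$ parts of size $Q^{2r+3}$ has the following properties.

\textup{(a)} At least $Q^{5r}/4$ cliques are \emph{regular}: each of their vertices has degree at most $cQ^{2r-1}$, and each of their edges lies in at most $cQ^{r-2}$ cliques.

\textup{(b)} Split $\{1,\ldots,r\}$ into at least two blocks, let $1\le u\le Q^{2r}$, and for each block $B$ take a set $U_B\subset\prod_{i\in B}V_i$ of size at most $u$. Then every family of cliques from $\prod_BU_B$ in which no two share a cross edge has fewer than $cuk$ members.
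\end{lemma}

As before, we derive the theorem first.

\begin{proof}[Proof of Theorem~\ref{th:many}]
Let $k=\lceil n/(2r-1)\rceil+c'$, where $c'$ is a large constant, and take the first graph that satisfies the lemma. Encode a vertex by $n$, the index of its part and its number in that part. For a regular clique $x=(x_1,\ldots,x_r)$ we have $\C(x_j|x_i)\le(2r-1)k+O(1)=n+O(1)$.

For given $i\ne j$, the number of regular cliques with $\C(x_j|x_i)<n$ is at most
$$Q^{2r+3}\cdot2^n\cdot cQ^{r-2}\le c\,2^{-c'}Q^{5r}.$$
The number of cliques with $\C(x|x_1)<(3r-3)k-c'$ is at most $2^{-c'}Q^{5r}$. If $c'$ is large enough, some regular clique $x$ avoids all these events. Fix it, and assume that some $z$ has error $\varepsilon\le k/3^r$.

Write $x_B$ for the tuple $(x_i)_{i\in B}$. We show by induction on $l=0,\ldots,r-1$ that there is a partition into $r-l$ blocks such that
$$
\C(x_B|z)\le n-\varepsilon+2\cdot3^l\varepsilon+O(\log n)\quad\text{for every block }B.
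$$
For $l=0$ the blocks are singletons. Assume that we have such a partition for some $l<r-1$, and let $H$ be the largest of the numbers $\C(x_B|z)$. For large $n$ we have $H+1\le2rk$. So (b) applies to the sets $U_B$ of all tuples that have complexity at most $H$ given $z$, with $u=2^{H+1}$.

Enumerate the cliques in $\prod_BU_B$, and keep a clique if it shares no cross edge with those kept earlier. Fewer than $cuk$ cliques are kept, and $x$ shares some cross edge $(x_i,x_j)$ with one of them (possibly with itself). Hence $\C(x_i,x_j|z)\le H+O(\log n)$. Let $B$ and $B'$ be the blocks of $i$ and $j$. By the chain rule, both $\C(x_B|x_i,z)$ and $\C(x_{B'}|x_j,z)$ are at most $H-(n-\varepsilon)+O(\log n)$. So
$$
\C(x_{B\cup B'}|z)\le n-\varepsilon+3\bigl(H-(n-\varepsilon)\bigr)+O(\log n),
$$
and merging $B$ with $B'$ completes the induction step.

For $l=r-1$ we obtain $\C(x|x_1,z)\le2\cdot3^{r-1}\varepsilon+O(\log n)$. Therefore
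$$
(3r-3)k-c'\le\C(x|x_1)\le n+\varepsilon+2\cdot3^{r-1}\varepsilon+O(\log n)\le(2r-1)k+\tfrac{19}{27}k+O(\log n).
$$
For $r\ge3$ and large $n$ this is false. So every $z$ has error greater than $k/3^r\ge n/(2r\,3^r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Include each edge between different parts independently with probability $Q^{-4}$. Let $f(p)=p(2r+3)-2p(p-1)$. The expected number of cliques is $Q^{f(r)}=Q^{5r}$.

Condition on the event that a fixed tuple is a clique. The expected degree of each of its vertices is $O(Q^{2r-1})$. The expected number of cliques that coincide with it in exactly a given set of $p$ positions is at most $Q^{f(r)-f(p)}$. Since $f$ is concave and $f(2)=4r+2\le f(r)$, for $2\le p\le r$ this is at most $Q^{r-2}$. So each edge of our clique lies in at most $2^rQ^{r-2}$ cliques on average. By Markov's inequality, for large $c$ the clique is regular with probability at least $1/2$. The expected number of regular cliques is thus at least $Q^{5r}/2$. Their number never exceeds $Q^{r(2r+3)}$, so (a) holds with probability at least $Q^{-2r(r-1)}/4$.

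For (b), fix a partition into $p\ge2$ blocks, a number $u$ and the sets $U_B$. A clique has at least $r(p-1)/2$ cross edges. Hence the expected number of tuples in $\prod_BU_B$ whose cross edges are all present is at most $u^pQ^{-2r(p-1)}\le u$. For tuples with disjoint sets of cross edges these events are independent. As in~\cite{et}, it follows that $M=cuk$ such tuples exist with probability at most $u^M/M!\le2^{-M}$. For given $u$ there are $2^{O(uk)}$ choices of the partition and the sets, with a constant that depends only on $r$. Summing over $u$, we see that for large $c$ property (b) fails with probability less than $Q^{-2r^2}$. So some graph has both properties.
\end{proof}

\begin{remark}
Two questions remain open here. For $r\ge4$ and strings of polynomial length, we know only that the optimal coefficient of $n$ lies between $1/(2r\,3^r)$ and $(r-2)/(2r-3)$. For $r=2$ the coefficient is zero, but we do not know whether the term $O(\log N)$ in Theorem~\ref{th:upper} can be replaced by a constant for sufficiently complex strings, as it can for one prescribed string by~\textup{\cite{msv}}.
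\end{remark}

\end{document}
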